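# Norm Approximation Coefficients of a Convex Cone and Its Dual under the Best Inner Product

Claude

*Autonomous unpublished manuscript*

**Abstract**

The norm approximation coefficient $\delta_K$ of a proper convex cone $K$ governs the comparison between Renegar's condition measure and the symmetry measure. Lara and Tunçel proved that $\delta_K=\delta_{K^*}=1/\sqrt2$ for self-dual cones. We ask how much of this survives for other cones when the inner product may be chosen freely.

For every $r\ge4$, we construct a homogeneous cone of rank $r$ such that $\delta_K\delta_{K^*}\le5\sqrt{(\ln r)/r}$ in *every* inner product. In the other direction, for every semialgebraic proper cone with a $\vartheta$-self-concordant barrier, the supremum of $\min\{\delta_K,\delta_{K^*}\}$ over all inner products is at least $(1+2\sqrt\vartheta)^{-1/2}$. Thus the worst case among semialgebraic cones is $\vartheta^{-1/4}$, up to a factor $O((\ln\vartheta)^{1/4})$. Finally, we consider arbitrary proper cones in dimension $n$, with inner products required to identify a prescribed interior point with a prescribed interior dual point. There the worst case has exact order $n^{-1/4}$.

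**Keywords:** convex optimization, condition numbers, norm approximation coefficient, homogeneous cones, self-dual cones, self-concordant barriers

**AMS Subject Classification:** 90C25, 90C51, 52A20, 52A40, 46B40

## 1 Introduction, Definitions and Notation

Let $E$ be a real vector space of dimension $n\ge2$. Let $K\subset E$ be a *proper* cone, that is, a closed, convex, pointed cone with nonempty interior, and let $K^*\subset E^*$ be its dual. A subspace $S\subseteq E$ determines two problems,

$$\text{find } x\in S\cap K\setminus\{0\},\qquad\qquad\text{find } s\in S^\perp\cap K^*\setminus\{0\},$$

whose solutions serve as infeasibility certificates in conic optimization. Neither problem involves a norm, but their condition measures do.

Choose an inner product on $E$, with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, and put $K(1):=\{x\in K:\|x\|\le1\}$. The *norm approximation coefficient* $\delta_K$ of Epelman and Freund [6] is the radius of the largest ball about the origin contained in $\operatorname{conv}[K(1)\cup-K(1)]$. In terms of support functions,

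$$\delta_K=\min_{\|s\|_*=1}\ \max_{x\in K(1)}|s(x)|.\tag{1}$$

The *width* $\tau_K$ is the largest radius of a ball in $K$ centered at a unit vector. We define $\delta_{K^*}$ and $\tau_{K^*}$ using the dual norm.

**Theorem 1.1** *(Lara and Tunçel [14, Proposition 6.1 and Theorem 6.1]) In every inner product, $\delta_K\ge\tau_K$. If $K$ is self-dual in that inner product, then $\delta_K=\delta_{K^*}=1/\sqrt2$.*

The second statement does not depend on the dimension. To find out how far it extends, we define

$$\bar\delta(K):=\sup\ \min\{\delta_K,\delta_{K^*}\},$$

where the supremum is over all inner products on $E$. This measure is invariant under linear isomorphisms.

Iusem and Seeger [11] studied $\delta_K$ under the name *modulability index*. In a Euclidean space it equals the cosine of half the maximal angle of $K^*$. So $\bar\delta(K)$ is small when, in every inner product, $K$ or $K^*$ contains two almost opposite vectors.

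Either coefficient alone can always be made at least $1/\sqrt2$, because every proper cone is contained in its dual for some inner product. Németh [16] studies the best conditioned such inner products. For the two coefficients together, one can use the Hessian of a $\vartheta$-logarithmically homogeneous self-concordant barrier. The Dikin ellipsoids then give $\tau_K,\tau_{K^*}\ge\vartheta^{-1/2}$, so Theorem 1.1 yields $\bar\delta(K)\ge\vartheta^{-1/2}$.

Many cones are not self-dual in any inner product; see Vinberg [21] and Ito and Lourenço [10]. This does not force $\bar\delta$ to be small. For instance, the cone over a cube is isomorphic to $\{(t,h):0\le h_i\le Mt\text{ for all }i\}$ for every $M>0$. These cones tend to an orthant as $M\to\infty$, so the cone over a cube has $\bar\delta\ge1/\sqrt2$. An upper bound on $\bar\delta$ must withstand every degeneration of this kind. We know of no earlier family of cones for which $\bar\delta$ was shown to tend to zero.

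In Section 2, we relate $\delta_K$ to the order defined by $K$. We also show that $1/\delta_K$ is exactly the worst-case loss in passing from the symmetry measure to Renegar's measure. In Section 3, we prove that

$$\bar\delta(K)\ge(1+2\sqrt\vartheta)^{-1/2}$$

for every semialgebraic proper cone with a $\vartheta$-self-concordant barrier. Spectrahedral, hyperbolicity and copositive cones are all semialgebraic. Section 4 contains our main result: for every integer $\vartheta\ge4$, there is a spectrahedral cone with barrier parameter $\vartheta$ such that

$$\bar\delta(K)\le\sqrt5\left(\frac{\ln\vartheta}{\vartheta}\right)^{1/4}.$$

Thus the second statement of Theorem 1.1 has no dimension-free extension even to homogeneous cones, and the exponent $1/4$ is optimal. Section 5 treats arbitrary proper cones in terms of their dimension and records the gaps that remain.

We write $x\preceq y$ if $y-x\in K$, and $\pm x\preceq y$ if both $x\preceq y$ and $-x\preceq y$. In $E^*$, the same symbols refer to $K^*$.

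Let $\operatorname{dist}(K,C)$ be the Hausdorff distance between $K(1)$ and $C(1)$. Convergence of cones refers to this distance, and does not depend on the inner product. Duality preserves the distance (Walkup and Wets [22]), so (1) gives

$$|\delta_K-\delta_C|\le\operatorname{dist}(K,C),\qquad|\delta_{K^*}-\delta_{C^*}|\le\operatorname{dist}(K,C).\tag{2}$$

## 2 Order Inequalities and Renegar's Condition Measure

Fix an inner product and identify $E^*$ with $E$. The next lemma is a quantitative form of the classical duality between normal and generating cones (compare [11]). It also applies with $K$ and $K^*$ interchanged.

**Lemma 2.1** *Let $K$ be a proper cone.*

*(a) If $\pm x\preceq y$, then $\delta_{K^*}\|x\|\le\|y\|$.*

*(b) If $\|x\|\le\nu\|y\|$ whenever $\pm x\preceq y$, then $\delta_{K^*}\ge(1+\nu^2)^{-1/2}$.*

*(c) If for every $x$ there is $y$ with $\pm x\preceq y$ and $\|y\|\le\gamma\|x\|$, then $\delta_K\ge(1+\gamma^2)^{-1/2}$.*

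**Proof.** (a) Every $s\in K^*(1)$ satisfies $|\langle s,x\rangle|\le\langle s,y\rangle\le\|y\|$. Apply (1) to $K^*$.

(b) Put $\delta:=\delta_{K^*}$. By (1), there is a unit vector $x$ with $|\langle s,x\rangle|\le\delta$ for all $s\in K^*(1)$. Moreau's decomposition gives $x=s-a$ and $-x=s'-b$, where $s,s'\in K^*$, $a,b\in K$, and $\langle s,a\rangle=\langle s',b\rangle=0$.

Since $\|s\|^2=\langle s,x\rangle\le\delta\|s\|$, we have $\|s\|\le\delta$. Likewise $\|s'\|\le\delta$. Moreover,

$$2x=(s-s')+(b-a),\qquad\pm(b-a)\preceq a+b=s+s'.$$

Therefore

$$2\le\|s-s'\|+\nu\|s+s'\|\le\sqrt{1+\nu^2}\,\sqrt{2\|s\|^2+2\|s'\|^2}\le2\delta\sqrt{1+\nu^2}.$$

(c) The vectors $a:=(y+x)/2$ and $b:=(y-x)/2$ lie in $K$. Hence $x=a-b$ lies in $(\|a\|+\|b\|)\operatorname{conv}[K(1)\cup-K(1)]$. Finally,

$$\|a\|+\|b\|\le\sqrt{\|x\|^2+\|y\|^2}\le\sqrt{1+\gamma^2}\,\|x\|.\qquad\square$$

Let $A:E\to\mathbb R^m$ be a surjective linear map whose nullspace meets $\operatorname{int}(K)$, and put $H_A:=A(K(1))$. The symmetry measure is $\operatorname{sym}(A,K):=\max\{t:-tH_A\subseteq H_A\}$. Renegar's condition measure is $\mathcal C^R_P(A,K)=\|A\|/\rho(A)$, where $\rho(A)$ is the radius of the largest Euclidean ball about the origin in $H_A$ (see [19, 6]).

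Epelman and Freund [6] bound the product in the next proposition by $\sqrt m/\delta_K$; also see [14, Section 6.1]. For Euclidean norms, the normalization used by Belloni and Freund [3] and Amelunxen and Bürgisser [2] removes the factor $\sqrt m$. Peña and Roshchina [18] give related comparisons.

**Proposition 2.1** *Let $A$ range over all maps as above, and $U$ over the nonsingular matrices of the corresponding order. Then*

$$\max_A\left\{\operatorname{sym}(A,K)\,\inf_U\mathcal C^R_P(UA,K)\right\}=\frac1{\delta_K}.$$

**Proof.** For $U:=(AA^*)^{-1/2}$, the map $UA$ sends the unit ball onto the unit ball. So $\operatorname{conv}[H_{UA}\cup-H_{UA}]$ contains the ball of radius $\delta_K$. After scaling by $\operatorname{sym}(A,K)$, this convex hull lies in $H_{UA}$. This proves "$\le$".

Let $\Pi$ be the projection onto $K$. The support function of $K(1)$ is $h(s)=\|\Pi s\|$, and $h^2$ has gradient $2\Pi s$. Take a unit vector $s$ attaining (1), with $h(-s)\le h(s)=\delta_K$.

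Suppose $h(-s)<h(s)$. Then $s$ locally minimizes $h$ on the unit sphere, so $\Pi s$ is a nonzero multiple of $s$. Hence $\Pi s=s$ and $\delta_K=1$. Every unit vector then lies in $K$ or in $-K$, which is impossible because the sphere is connected and $K$ is pointed.

Thus $A:=\langle s,\cdot\rangle$ has $H_A=[-\delta_K,\delta_K]$, and it attains equality. $\square$

So $1/\bar\delta(K)$ is the infimum of the losses that one inner product can guarantee for both the primal and the dual problems.

## 3 Homogeneous and Semialgebraic Cones

A proper cone is *homogeneous* if its linear automorphisms act transitively on its interior. We use a matrix description of these cones.

Let $P_1,\dots,P_r$ be the coordinate projections of $\mathbb R^N=\mathbb R^{N_1}\oplus\dots\oplus\mathbb R^{N_r}$, where every $N_i\ge1$. We call a subalgebra $\mathcal T\subseteq\mathbb R^{N\times N}$ containing $P_1,\dots,P_r$ a *triangular algebra of rank $r$* if every $T\in\mathcal T$ satisfies the following conditions.

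Condition $T1$: $P_iTP_j=0$ for $i<j$, and $P_iTP_i=d_i(T)P_i$ for some scalars $d_i(T)$.

Condition $T2$: $TT^\top$ belongs to $V:=\{L+L^\top:L\in\mathcal T\}$.

Polarizing $T2$ shows that $ST^\top+TS^\top\in V$ for all $S,T\in\mathcal T$. Taking $S=TL$ shows that $TYT^\top\in V$ for all $Y\in V$. Define

$$K_{\mathcal T}:=\{Y\in V:Y\text{ is positive semidefinite}\},\qquad\mathcal T_+:=\{T\in\mathcal T:d_i(T)>0\text{ for all }i\}.$$

**Theorem 3.1** *(Ishi [9]; also see Graczyk and Ishi [7, Section 3]) The group $\mathcal T_+$ acts transitively on $\operatorname{int}(K_{\mathcal T})$ by $Y\mapsto TYT^\top$, and $K_{\mathcal T}$ is a homogeneous cone of rank $r$. Every homogeneous cone is linearly isomorphic to a cone of this form.*

Güler and Tunçel [8] proved that the optimal parameter of a self-concordant barrier for a homogeneous cone equals its rank.

For $M\in\mathbb R^{N\times N}$, define the reduced trace $\operatorname{rtr}(M):=\sum_i\operatorname{Trace}(P_iMP_i)/N_i$. For $S,T\in\mathcal T$, define functionals on $V$ by

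$$\sigma_{S,T}(Y):=\operatorname{rtr}(SYT^\top),\qquad\sigma_T:=\sigma_{T,T}.$$

Then $\sigma_{S,T}=\sigma_{T,S}$, $\sigma_T\in K_{\mathcal T}^*$ and $TT^\top\in K_{\mathcal T}$. Apply the last two facts to $\theta^{1/2}S\pm\theta^{-1/2}T$. For every $\theta>0$, we obtain

$$\pm(ST^\top+TS^\top)\preceq\theta SS^\top+\theta^{-1}TT^\top,\qquad\pm2\sigma_{S,T}\preceq\theta\sigma_S+\theta^{-1}\sigma_T.\tag{3}$$

**Theorem 3.2** *For every homogeneous cone $K$ of rank $r$, there is an inner product in which*

$$\min\{\delta_K,\delta_{K^*}\}\ge(1+2\sqrt r)^{-1/2}.$$

**Proof.** We may assume $K=K_{\mathcal T}$. We use the trace inner product $\langle L+L^\top,Y\rangle:=2\operatorname{rtr}(LY)$, where $L\in\mathcal T$, and identify $V^*$ with $V$.

For $Y\in V$, write $P_iYP_i=y_iP_i$. For $i>j$, the block $Y_{ij}:=P_iYP_j$ lies in $\mathcal T$, so $Y_{ij}Y_{ij}^\top=y_{ij}^2P_i$ for some $y_{ij}\ge0$. In this notation,

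$$\|Y\|^2=\sum_iy_i^2+2\sum_{i>j}y_{ij}^2,\qquad\langle\mathrm{Id},Y\rangle=\operatorname{rtr}(Y),\qquad\|\mathrm{Id}\|=\sqrt r.$$

We claim that

$$\|Y\|\le\langle\mathrm{Id},Y\rangle\quad\text{for all }Y\in K\cup K^*.\tag{4}$$

In both cases $y_i\ge0$. If $y_{ij}>0$, put $B:=Y_{ij}/y_{ij}$. For all real $\alpha,\beta$,

$$\alpha^2y_j+2\alpha\beta y_{ij}+\beta^2y_i=\sigma_{\alpha B+\beta P_i}(Y)=\left\langle Y,(\alpha P_j+\beta B)(\alpha P_j+\beta B)^\top\right\rangle.$$

The middle expression is nonnegative for $Y\in K$, and the last one for $Y\in K^*$. Hence $y_{ij}^2\le y_iy_j$, which proves (4).

Now let $X=L+L^\top$ have norm one. Then $\operatorname{rtr}(LL^\top)=\frac14\sum_ix_i^2+\sum_{i>j}x_{ij}^2\le\frac12$. By (4), both $LL^\top$ and $\sigma_L$ have norm at most $1/2$. Under our identification, $X=2\sigma_{\mathrm{Id},L}$ and $\mathrm{Id}=\sigma_{\mathrm{Id}}$. So (3) gives

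$$\theta\,\mathrm{Id}+\theta^{-1}LL^\top\pm X\in K,\qquad\theta\,\mathrm{Id}+\theta^{-1}\sigma_L\pm X\in K^*.$$

Each dominating vector has norm at most $\theta\sqrt r+1/(2\theta)$, whose minimum over $\theta$ is $(2\sqrt r)^{1/2}$. Apply Lemma 2.1(c) to $K$ and to $K^*$. $\square$

The next theorem carries this bound over to semialgebraic cones. Its proof, given in the Appendix, uses the rescaling method of Benzécri [4]. See Jo and Kim [12] for related criteria for homogeneity.

**Theorem 3.3** *For every semialgebraic proper cone $K\subset E$, there are $g_l\in GL(E)$ such that $g_lK$ converges to a homogeneous proper cone.*

We also need a standard lower bound on barrier parameters.

**Lemma 3.1** *(Nesterov [17, Theorem 4.3.1]) Let $C$ be a proper cone, $\bar x\in\operatorname{int}(C)$, $p_1,\dots,p_r\in C$ and $\alpha>0$. Suppose $\bar x-p_i\notin\operatorname{int}(C)$ for every $i$, and $\bar x-\alpha\sum_ip_i\in C$. Then every self-concordant barrier for $C$ has parameter at least $r\alpha$.*

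**Theorem 3.4** *Let $K$ be a semialgebraic proper cone with a $\vartheta$-self-concordant barrier. Then $\bar\delta(K)\ge(1+2\sqrt\vartheta)^{-1/2}$.*

**Proof.** By Theorems 3.3 and 3.1, there are cones $K_l$ linearly isomorphic to $K$ that converge to some $K_{\mathcal T}$, say of rank $r$. Theorem 3.2 and (2) give $\bar\delta(K)\ge(1+2\sqrt r)^{-1/2}$. It remains to show $r\le\vartheta$.

For $\eta\in(0,1)$, put $\bar x:=\mathrm{Id}$, $p_i:=P_i+\eta\,\mathrm{Id}$ and $\alpha:=(1-\eta)/(1+r\eta)$. The points $\bar x$, $p_i$ and $\bar x-\alpha\sum_ip_i=\eta\,\mathrm{Id}$ are interior to $K_{\mathcal T}$. The points $\bar x-p_i$ lie outside $K_{\mathcal T}$. The same statements therefore hold for $K_l$ when $l$ is large. Lemma 3.1 gives $\vartheta\ge r\alpha$, and we let $\eta\to0$. $\square$

## 4 Cones with Small Coefficients in Every Inner Product

### 4.1 The construction

Let $m_1,\dots,m_k$ be positive integers and $r:=2+m_1+\dots+m_k$. Split $\{1,\dots,r\}$ into consecutive intervals $J_0,\dots,J_{k+1}$, called *layers*, of sizes $1,m_1,\dots,m_k,1$.

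A *path* is a sequence $p=(p_a,\dots,p_b)$ with $0\le a\le b\le k+1$ and $p_t\in J_t$ for each $t$. If $p$ ends where $q$ starts, then $pq$ denotes their concatenation, with the common vertex written once.

Let $\Omega$ be the set of paths ending at $r$. Let $\mathbb R^N$ have orthonormal basis $\{e_q:q\in\Omega\}$, with the $i$th block spanned by the paths starting at $i$. For every path $p$, define

$$M_p:=\sum_qe_q\,e_{pq}^\top,$$

where $q$ runs over the members of $\Omega$ that start at the end of $p$. So $M_p$ removes the initial segment $p$, and $M_p^\top$ attaches it. This is the familiar representation of a path algebra on a space of paths. The definition gives the following rules.

- $M_{(i)}=P_i$. If $p$ goes from $j$ to $i$, then $M_p=P_iM_pP_j$.
- $M_qM_p=M_{pq}$ if $pq$ is defined, and $M_qM_p=0$ otherwise.
- $M_{pq}M_p^\top=M_q$ and $M_pM_{pq}^\top=M_q^\top$. If neither of $p,p'$ is an initial segment of the other, then $M_pM_{p'}^\top=0$.

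Let $\mathcal T$ be the span of the $M_p$. By the first two rules, it is an algebra satisfying $T1$. By the third, $TT^\top$ is a symmetric element of $\mathcal T+\mathcal T^\top$ for every $T\in\mathcal T$, which gives $T2$. We define

$$K[m_1,\dots,m_k]:=K_{\mathcal T}.$$

This is a spectrahedral homogeneous cone of rank $r$. The $M_p$ have disjoint supports, so its dimension is the number of paths.

### 4.2 The bound for an arbitrary inner product

An arbitrary inner product on $V$ need not respect the blocks or any symmetry of the cone. The next lemma finds elements of $\mathcal T_+$ fitted to it. It is a triangular analogue of Lozanovskii's factorization [15], and we prove it using a weighted analytic center.

**Lemma 4.1** *Let $\mathcal T$ be a triangular algebra of rank $r$. Fix any inner product on $V$ and any $c>1$. For every nonempty $I\subseteq\{1,\dots,r\}$, there are $T_I,R_I\in\mathcal T_+$ such that*

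$$\|T_IT_I^\top\|=\|\sigma_{R_I}\|_*\le c\sqrt{|I|},\qquad d_i(T_I)\,d_i(R_I)=1\ \text{ for all }i\in I.$$

**Proof.** Choose positive weights with $w_i=1$ for $i\in I$ and $\sum_{i=1}^rw_i\le c^2|I|$. On $\mathcal T_+$, consider

$$f(T):=\tfrac12\|TT^\top\|^2-2\sum_{i=1}^rw_i\ln d_i(T).$$

The first term is at least a positive multiple of the fourth power of the Frobenius norm of $T$. So on each sublevel set, $T$ is bounded and the $d_i(T)$ are bounded away from zero. Hence $f$ has a minimizer $T$.

For $L\in\mathcal T$, differentiating $f(T(\mathrm{Id}+\epsilon L))$ at $\epsilon=0$ gives

$$\left\langle TT^\top,\,T(L+L^\top)T^\top\right\rangle=2\sum_iw_id_i(L).\tag{5}$$

Put $R:=\left(\sum_i\sqrt{w_i}\,P_i\right)T^{-1}$. The right-hand side of (5) is $\sigma_R(T(L+L^\top)T^\top)$. Every element of $V$ has the form $T(L+L^\top)T^\top$, so $\sigma_R=\langle TT^\top,\cdot\rangle$. Taking $L=\mathrm{Id}/2$ in (5) gives $\|TT^\top\|^2=\sum_iw_i$. Thus $T_I:=T$ and $R_I:=R$ have the required properties. $\square$

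**Theorem 4.1** *Let $K=K[m_1,\dots,m_k]$. In every inner product,*

$$\delta_K\,\delta_{K^*}\le2\,(m_1m_2\cdots m_k)^{-1/(2k+2)}.$$

**Proof.** Fix an inner product and $c>1$. For each nonempty index set $I$, fix one pair $T_I,R_I$ from Lemma 4.1. For $i\in J_t$, define

$$\lambda_i:=\frac{d_i(T_{J_t})}{d_i(T_{\{i\}})}.$$

Let $\mu_t$ be the geometric mean of the $\lambda_i$ over $J_t$. The first and last layers are singletons, so $\mu_0=\mu_{k+1}=1$. We shall prove that

$$\delta_K\delta_{K^*}\le2c^2\,\big(|J_t|\,|J_{t+1}|\big)^{-1/4}\,\frac{\mu_t}{\mu_{t+1}},\qquad t=0,\dots,k.\tag{6}$$

When these $k+1$ inequalities are multiplied, the $\mu_t$ cancel. Letting $c\to1$ then gives the theorem.

Fix $t$, and write $J:=J_t$ and $I:=J_{t+1}$. For $j\in J$ and $i\in I$, put $F_{ij}:=M_{(j,i)}$. Define the following elements of $\mathcal T$:

$$C_j:=T_{\{j\}}P_j,\qquad U_{ij}:=T_IF_{ij},\qquad C_i':=P_iR_{\{i\}},\qquad U_{ij}':=F_{ij}R_J.$$

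We test the inner product on the vectors and functionals

$$X_{ij}:=C_jU_{ij}^\top+U_{ij}C_j^\top\in V,\qquad s_{ij}:=2\sigma_{C_i',U_{ij}'}\in V^*.$$

*Norms of the vectors.* Fix $j\in J$ and signs $\epsilon_i\in\{-1,1\}$, and let $F:=\sum_{i\in I}\epsilon_iF_{ij}$. The third rule gives $FF^\top=\sum_{i\in I}P_i\preceq\mathrm{Id}$. Hence $(T_IF)(T_IF)^\top\preceq T_IT_I^\top$. Also $C_jC_j^\top\preceq T_{\{j\}}T_{\{j\}}^\top$. By (3),

$$\pm\sum_{i\in I}\epsilon_iX_{ij}\preceq\theta\,T_{\{j\}}T_{\{j\}}^\top+\theta^{-1}T_IT_I^\top.$$

For $\theta=|I|^{1/4}$, the right-hand side has norm at most $2c|I|^{1/4}$. Lemma 2.1(a) therefore gives $\|\sum_i\epsilon_iX_{ij}\|\le2c|I|^{1/4}/\delta_{K^*}$.

Square this inequality and average over all signs. The cross terms vanish because the norm comes from an inner product. Summing over $j$, we obtain

$$\sum_{i,j}\|X_{ij}\|^2\le\frac{4c^2|J|\,|I|^{1/2}}{\delta_{K^*}^2}.\tag{7}$$

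*Norms of the functionals.* Fix $i\in I$ and signs $\epsilon_j$, and now let $F:=\sum_{j\in J}\epsilon_jF_{ij}$. No path joins distinct vertices $j,j'\in J$, so $P_jZP_{j'}=0$ for all $Z\in V$. Writing $P_jZP_j=z_jP_j$, we find

$$\operatorname{rtr}(FZF^\top)=\sum_{j\in J}z_j\le\operatorname{rtr}(Z)\qquad\text{for all }Z\in K.$$

Substituting $Z=R_JYR_J^\top$ with $Y\in K$ shows that $\sigma_{FR_J}\preceq\sigma_{R_J}$. Also $\sigma_{C_i'}\preceq\sigma_{R_{\{i\}}}$. By (3),

$$\pm\sum_{j\in J}\epsilon_js_{ij}\preceq\theta\,\sigma_{R_{\{i\}}}+\theta^{-1}\sigma_{R_J}.$$

Take $\theta=|J|^{1/4}$, apply Lemma 2.1(a) to $K^*$, and average as before. This gives

$$\sum_{i,j}\|s_{ij}\|_*^2\le\frac{4c^2|I|\,|J|^{1/2}}{\delta_K^2}.\tag{8}$$

*The pairings.* By definition,

$$s_{ij}(X_{ij})=2\operatorname{rtr}\left[(C_i'C_j)(U_{ij}'U_{ij})^\top\right]+2\operatorname{rtr}\left[(C_i'U_{ij})(U_{ij}'C_j)^\top\right].$$

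Recall that $F_{ij}=P_iF_{ij}P_j$ and $j<i$. Condition $T1$ and Lemma 4.1 give

$$\begin{aligned}
U_{ij}'U_{ij}&=F_{ij}\,(P_jR_JT_IP_i)\,F_{ij}=0,\\
C_i'U_{ij}&=d_i(R_{\{i\}})\,d_i(T_I)\,F_{ij}=\lambda_iF_{ij},\\
U_{ij}'C_j&=d_j(R_J)\,d_j(T_{\{j\}})\,F_{ij}=\lambda_j^{-1}F_{ij}.
\end{aligned}$$

Since $F_{ij}F_{ij}^\top=P_i$, we conclude that $s_{ij}(X_{ij})=2\lambda_i/\lambda_j$.

Now apply the arithmetic-geometric mean inequality, followed by Cauchy-Schwarz with (7) and (8):

$$2|I||J|\,\frac{\mu_{t+1}}{\mu_t}\le\sum_{i,j}s_{ij}(X_{ij})\le\frac{4c^2(|I||J|)^{3/4}}{\delta_K\delta_{K^*}}.$$

This is (6). $\square$

**Corollary 4.1** *For every integer $r\ge4$, there is a spectrahedral homogeneous cone $K_r$, of rank and optimal barrier parameter $r$, such that $\delta_{K_r}\delta_{K_r^*}\le5\sqrt{(\ln r)/r}$ in every inner product. In particular,*

$$(1+2\sqrt r)^{-1/2}\le\bar\delta(K_r)\le\sqrt5\left(\frac{\ln r}r\right)^{1/4}.$$

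**Proof.** Let $k:=\lfloor\ln r\rfloor$ and $m:=\lfloor(r-2)/k\rfloor$. Since $k+1\le r/2$, we have $m\ge(r-1-k)/k\ge r/(2\ln r)$. Choose integers $m_1,\dots,m_k\ge m$ with sum $r-2$, and put $K_r:=K[m_1,\dots,m_k]$.

Since $k+1>\ln r\ge\ln m$, Theorem 4.1 gives

$$\delta_{K_r}\delta_{K_r^*}\le2m^{-1/2}m^{1/(2k+2)}\le2\sqrt{e/m}\le5\sqrt{(\ln r)/r}.$$

The lower bound is Theorem 3.2. $\square$

These cones are asymptotically as far from self-duality as a cone can be.

**Corollary 4.2** *In every inner product, every self-dual cone $C$ in the space of $K_r$ satisfies*

$$\operatorname{dist}(K_r,C)\ge\frac1{\sqrt2}-\sqrt5\left(\frac{\ln r}r\right)^{1/4}.$$

*On the other hand, every proper cone is within distance $1/\sqrt2$ of a self-dual cone in some inner product.*

**Proof.** The first claim follows from Theorem 1.1, Corollary 4.1 and (2). For the second, contract the given cone towards an interior ray until it lies in the Lorentz cone $C$ with that axis. Every point of $C(1)$ is within $1/\sqrt2$ of the unit segment on the axis. $\square$

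## 5 Arbitrary Cones and Prescribed Primal-Dual Pairs

We now drop the semialgebraic assumption. Let $u\in\operatorname{int}(K)$ and $\varphi\in\operatorname{int}(K^*)$ satisfy $\varphi(u)=1$. Call an inner product *adapted* to $(u,\varphi)$ if $\langle u,\cdot\rangle=\varphi$. This is the basic requirement on a primal-dual scaling in an interior-point method (see Tunçel [20]). With $H:=\ker\varphi$, the adapted norms are

$$\|tu+h\|_q^2=t^2+q(h),\qquad t\in\mathbb R,\ h\in H,$$

where $q$ is a positive definite quadratic form on $H$.

**Theorem 5.1** *Let $n\ge2$.*

*(a) For every proper cone $K$ of dimension $n$ and every pair $(u,\varphi)$ as above, some adapted inner product satisfies*

$$\min\{\delta_K,\delta_{K^*}\}\ge\left(2+4\sqrt{n-1}\right)^{-1/2}.$$

*(b) Let $K=\{(t,h)\in\mathbb R\oplus\mathbb R^{n-1}:\|h\|_\infty\le t\}$, $u=(1,0)$ and $\varphi(t,h)=t$. Then every adapted inner product satisfies $\delta_K\delta_{K^*}\le(n-1)^{-1/2}$.*

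**Proof.** (a) Define $N_q(x):=\min\{\|y\|_q:\pm x\preceq y\}$. This is a norm, and it depends continuously on $q$. It lies between the two fixed norms

$$N^-(x):=\min\{\varphi(y):\pm x\preceq y\},\qquad N^+(x):=\min\{t:\pm x\preceq tu\}.$$

Put $\lambda:=(n-1)^{1/4}$. Take the quadratic form of the maximum volume ellipsoid in the unit ball of $N_q|_H$, and let $\Phi(q)$ be that form divided by $\lambda^2$. John's theorem [13] gives

$$\lambda^{-2}N_q^2\le\Phi(q)\le\lambda^2N_q^2\quad\text{on }H.$$

The John ellipsoid depends continuously on the body, so $\Phi$ is continuous. Its values lie in the compact convex set of forms $q$ satisfying $\lambda^{-2}(N^-)^2\le q\le\lambda^2(N^+)^2$ on $H$. All these forms are positive definite. By Brouwer's theorem, $\Phi(q)=q$ for some $q$.

For this $q$, let $x=tu+h$. We have $|t|\le N_q(x)$ and $N_q(u)\le1$, so $N_q(h)\le2N_q(x)$. Consequently,

$$\|x\|_q^2\le(1+4\lambda^2)N_q(x)^2,\qquad N_q(x)\le|t|+\lambda\sqrt{q(h)}\le\sqrt{1+\lambda^2}\,\|x\|_q.$$

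Parts (b) and (c) of Lemma 2.1 complete the proof.

(b) Write $q(h)=h^\top Qh$. Every sign vector $\epsilon$ satisfies $\pm(0,\epsilon)\preceq u$. Lemma 2.1(a) and averaging give $\operatorname{Trace}(Q)\le\delta_{K^*}^{-2}$. Each coordinate functional satisfies $\pm h_i\preceq\varphi$, so the same lemma gives $(Q^{-1})_{ii}\le\delta_K^{-2}$. Hence

$$(n-1)^2\le\operatorname{Trace}(Q)\operatorname{Trace}(Q^{-1})\le\frac{n-1}{(\delta_K\delta_{K^*})^2}.\qquad\square$$

Thus the worst case for adapted inner products has exact order $n^{-1/4}$.

Three questions remain open.

- We do not know whether the logarithm in Corollary 4.1 is necessary.
- We do not know whether Theorem 3.4 holds without the semialgebraic assumption.
- We have not determined the worst case of $\bar\delta$ in terms of the dimension alone, since the dimension of $K_r$ is much larger than $r$. The cone $K[m]$ has dimension $n=4m+2$, and Theorem 4.1 gives $\bar\delta(K[m])\le2n^{-1/8}$. Together with Theorem 5.1(a), this places the exponent between $1/8$ and $1/4$.

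## Appendix

We use two published theorems.

*Benzécri's compactness theorem* [4]. Consider pairs $(C,x)$, where $C\subset E$ is a proper cone and $x\in\operatorname{int}(C)$. For every sequence $(C_l,x_l)$ of such pairs, there are $g_l\in GL(E)$ such that a subsequence of $(g_lC_l,g_lx_l)$ converges to such a pair.

*Abels' slice theorem* [1]. Let a connected Lie group $\Gamma_0$, with maximal compact subgroup $\Lambda$, act smoothly and properly on a manifold $\mathcal M$. Then $\mathcal M$ is equivariantly diffeomorphic to $\Gamma_0\times_\Lambda\Sigma$ for some $\Lambda$-invariant submanifold $\Sigma$. Here manifolds have no boundary.

The facts on semialgebraic sets used below are in [5, Chapter 2].

**Proof of Theorem 3.3:** The boundary $\partial K$ is semialgebraic and has empty interior, so a nonzero polynomial $p$ vanishes on it. Since $\partial K$ is invariant under positive scaling, we may take $p$ homogeneous. Let $\mathbf P$ be the projective space of forms of the same degree. The group $G:=GL(E)$ acts on $\mathbf P$ by $g[q]:=[q\circ g^{-1}]$.

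Let $\mathcal Z$ be the closure of the $G$-orbit of $(K,[p])$ in $\{\text{proper cones}\}\times\mathbf P$. If $(C,[q])\in\mathcal Z$, then $q$ vanishes on $\partial C$. Indeed, every neighborhood of a boundary point of $C$ contains a segment from an interior point to an exterior point. This segment meets the boundary of every cone sufficiently close to $C$.

*Choice of the limit.* Choose $(C,[q])\in\mathcal Z$ so that the orbit $O:=G[q]$ has the least possible dimension. We show that $C$ is homogeneous.

The set $O$ is semialgebraic. So $\operatorname{cl}(O)\setminus O$ and its closure are $G$-invariant sets of dimension less than $\dim O$. This has two consequences.

1. If $(C',[q'])\in\mathcal Z$ and $[q']\in\operatorname{cl}(O)$, then $[q']\in O$, by minimality.
2. The closure of $\operatorname{cl}(O)\setminus O$ misses $O$. So $O$ is locally closed, and hence the orbit map $G\to O$ is open.

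Let $\Gamma$ be the stabilizer of $[q]$, and let $\Gamma_0$ be its identity component. The group $\Gamma$ is closed and semialgebraic, so $\Gamma_0$ has finite index in it. Being connected, $\Gamma_0$ preserves each component of $\{q\ne0\}$. Each component lies in $\operatorname{int}(C)$ or outside $C$, and $C$ is the closure of the union of the components it contains. Therefore $\Gamma_0$ preserves $C$.

*The quotient $\operatorname{int}(C)/\Gamma_0$ is compact.* Let $x_l$ be any sequence in $\operatorname{int}(C)$. By Benzécri's theorem and the compactness of $\mathbf P$, there are $g_l\in G$ such that, along a subsequence,

$$(g_lC,\ g_lx_l,\ g_l[q])\to(C',x',[q']),$$

with $C'$ proper and $x'\in\operatorname{int}(C')$. By the first consequence above, $[q']=h[q]$ for some $h\in G$. By the second, there are $h_l\to h$ with $h_l[q]=g_l[q]$.

Thus $\gamma_l:=h_l^{-1}g_l\in\Gamma$. Pass to a subsequence lying in one coset $\gamma\Gamma_0$, and replace $h_l,h$ by $h_l\gamma,h\gamma$. Now $\gamma_l\in\Gamma_0$, so $g_lC=h_lC$ and $C'=hC$. It follows that

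$$\gamma_lx_l=h_l^{-1}g_lx_l\to h^{-1}x'\in\operatorname{int}(C).$$

This proves compactness.

*The action is transitive.* An automorphism $\gamma$ of $C$ maps $(x-C)\cap(C-x)$ onto $(\gamma x-C)\cap(C-\gamma x)$. So $\gamma$ and $\gamma^{-1}$ stay bounded when $x$ and $\gamma x$ range over a compact subset of $\operatorname{int}(C)$. Hence the closed group $\Gamma_0$ acts properly on $\operatorname{int}(C)$.

Abels' theorem gives $\operatorname{int}(C)\cong\Gamma_0\times_\Lambda\Sigma$. The quotient $\Sigma/\Lambda\cong\operatorname{int}(C)/\Gamma_0$ is compact, so $\Sigma$ is compact. Moreover, the convex set $\operatorname{int}(C)$ is a fiber bundle with fiber $\Sigma$ over the contractible space $\Gamma_0/\Lambda$, so $\Sigma$ is contractible.

A compact manifold without boundary has nonzero mod 2 homology in its top dimension. Therefore $\Sigma$ is a point, and $\Gamma_0$ acts transitively on $\operatorname{int}(C)$. $\square$
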